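# CONCENTRATION EFFECTS AT CRITICAL GROWTH: WHAT CONVEX REFINEMENTS OF DIPERNA-MAJDA MEASURES CAN RESOLVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kružík and Roubíček relaxed optimal control problems by continuous extension to DiPerna-Majda measures, assuming subcritical growth of the terms that couple the state with the control. We determine what finer convex envelopes can achieve at critical growth. We admit every convex envelope whose projection onto DiPerna-Majda measures is affine, or merely maps segments into segments. A graph completion is determined by a point of some such envelope if and only if each of its jumps consists of at most two straight legs (one at the initial and terminal times). Moreover, above every DiPerna-Majda measure, each such envelope has a point that leaves all completions possible. Consequently, for data continuous up to the sphere at infinity and satisfying standard conditions in the state, a cost extends continuously to such an envelope only if it already extends to DiPerna-Majda measures. For generalized Young functionals, we describe the possible completions exactly.

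**Key words.** Optimal control, impulse control, concentrations, critical growth, DiPerna-Majda measures, convex compactifications, graph completions.

**AMS (MOS) subject classification.** 49J15, 49J45, 49N25, 46A55.

## 1 Motivation – examples

Kružík and Roubíček [9] extend control problems coercive in $L^p$ continuously to a convex, locally compact set in which the controls are dense, namely the measures of DiPerna and Majda [5]. Continuity makes the relaxation correct, and convexity underlies their numerical method. In their theory, a term may grow like $|u|^p$ only if it does not contain the state. After Proposition 3.1 of [9], they remark that coupled terms of this critical growth would call for discontinuous test integrands and a strictly finer envelope. We ask how far any such refinement can carry the method.

At critical growth, the response to an impulse depends on the order in which its directions are used. This order is recorded by a change of the time variable (Warga [12]) or by a graph completion (Bressan and Rampazzo [1]). It is irrelevant when the vector fields commute; see [2] and Miller [10]. Claeys, Henrion and Kružík [4] use DiPerna-Majda measures under assumptions that exclude the difficulty. Henrion, Kružík and Weisser [7] treat it by the anisotropic measures of [8] and by occupation measures. The convex sets in such linear formulations contain mixtures of different trajectories, and the controls are in general not dense in them. To our knowledge, it has not been decided whether a convex refinement in the sense of Roubíček [11] can record the order.

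We call a convex envelope admissible if its projection onto DiPerna-Majda measures maps segments into segments. This includes all finer convex envelopes in the sense of [9], also non-metrizable and nonlocal ones. A straight leg of a jump is a part along which the mixture of directions is constant. The results are as follows.

- Admissible envelopes can resolve exactly those completions whose jumps have at most two straight legs, and only one at $t=0$ and $t=T$ (Section 3).
- For data satisfying the regularity hypothesis (H) of Section 4, admissible envelopes extend no more problems than DiPerna-Majda measures do. They do not even reduce the error of the best continuous approximation of the cost (Section 4).
- Among the two-legged completions, envelopes built from Carathéodory integrands resolve exactly those in which each leg has a single direction (Section 5).

Two ideas have precedents elsewhere. The interchange of limits in Section 4 is in the spirit of Grothendieck's double-limit criterion [6]. Separate left and right jumps occur in limits of convex combinations of processes of finite variation; see Campi and Schachermayer [3].

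The following examples have $m=p=1$ and $T=2$. The claims about them are proved in Section 6.

**1.1 Example.** We add a coupled term to a variant of the first example of [9]:

$$
\left.\begin{array}{ll}\text{Minimize}&\displaystyle\int_0^2(2-2t+t^2)|u|+\tfrac12\sin(\pi y)\,u\;\mathrm dt+\big(y(2)-\tfrac72\big)^2\\[1mm]
\text{subject to}&\mathrm dy/\mathrm dt=|u|,\quad y(0)=0,\quad u\in L^1(0,2).\end{array}\right\}\tag{1}
$$

The infimum is $13/4-3/\pi$. The optimal impulse acts at $t=1$ and is first negative, then positive, and then negative again. In every admissible envelope, every cluster point of a minimizing sequence is also a limit of controls whose limiting cost exceeds the infimum by at least $2/\pi$.

**1.2 Example.** In the next problem the optimal impulse must oscillate:

$$
\left.\begin{array}{ll}\text{Minimize}&\displaystyle\int_0^2(2-2t+t^2+y_2^2)|u|\;\mathrm dt+(y_1(2)-1)^2\\[1mm]
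\text{subject to}&\mathrm dy_1/\mathrm dt=|u|,\quad \mathrm dy_2/\mathrm dt=u,\quad y(0)=0,\quad u\in L^1(0,2).\end{array}\right\}\tag{2}
$$

The same failure, with a gap of at least $1/384$, occurs in every refinement by Carathéodory test integrands. However, the nonlocal envelope of Section 3 contains a solution such that all controls converging to it are minimizing.

**1.3 Example.** Let $w$ be continuous, $\mathrm dy/\mathrm dt=u$ and $y(0)=0$. The functional $\int_0^2w(t,y)|u|\,\mathrm dt$ extends continuously to some admissible envelope if and only if $w$ does not depend on $y$. For this family, the restriction in [9] is therefore exactly the right one.

## 2 Measures, completions and envelopes in brief

Fix $T>0$ and $1\le p<\infty$, and write $L^p=L^p(0,T;\mathbb R^m)$. Let $B=\mathbb R^m\cup S^{m-1}$ be the compactification by the sphere at infinity, with a fixed metric. Put $\kappa(s)=1/(1+|s|^p)$ on $\mathbb R^m$ and $\kappa=0$ on $S^{m-1}$.

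The mass of a positive measure $\mu$ is denoted by $|\mu|$. For measures on $B$ we use the norm

$$\|\mu\|=\sup\{\langle\mu,w\rangle;\ |w|\le1,\ \operatorname{Lip}w\le1\}.$$

On positive measures it metrizes the weak* topology and satisfies $\|\mu\|=|\mu|$.

A control is identified with the measure $i_0(u)=(1+|u(t)|^p)\,\delta_{u(t)}(\mathrm ds)\,\mathrm dt$ on $[0,T]\times B$. The DiPerna-Majda measures are the weak* limits of sequences $i_0(u_k)$. Their characterization [9, Theorem 2.1] can be written as

$$\mathrm{DM}=\Big\{\eta\ge0;\ \int g(t)\kappa(s)\,\eta(\mathrm dt\,\mathrm ds)=\int_0^Tg\,\mathrm dt\ \text{ for all }g\in C([0,T])\Big\}.\tag{3}$$

In particular, adding or removing mass on $[0,T]\times S^{m-1}$ does not lead out of $\mathrm{DM}$ as long as positivity is kept.

The *primitive* of $\eta$ is $F_\eta(t)=\eta([0,t]\times\cdot)$, and $F_\eta(t-)=\eta([0,t)\times\cdot)$. We write $F_u$ for the primitive of $i_0(u)$. By (3), the *jumps* $F_\eta(t)-F_\eta(t-)$ are supported on $S^{m-1}$. If positive measures $\eta_\alpha$ converge weakly* to $\eta$ and $t_\alpha\to t$, the portmanteau theorem gives

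$$F_\eta(t-)\le\mu\le F_\eta(t)\quad\text{for every cluster point }\mu\text{ of }F_{\eta_\alpha}(t_\alpha).\tag{4}$$

We use a measure-valued form of the construction in [1, 12]. A *path* of length $L$ is a nondecreasing map $X$ from $[0,L]$ into the positive measures on $B$ such that

$$|X(r)|=r,\qquad\langle X(L),\kappa\rangle=T.$$

Then $\|X(r)-X(r')\|=|r-r'|$. We extend $X$ constantly beyond $L$ and give the set $\mathcal X$ of all paths the metric $d(X,Y)=\sup_r\|X(r)-Y(r)\|$. By the Arzelà-Ascoli theorem, the paths of length at most $\rho$ form a compact set.

Write $X(r)=\int_0^r\mu_{r'}\,\mathrm dr'$ with probability measures $\mu_r$, and define the clock $t_X(r)=\langle X(r),\kappa\rangle$. Let $\Pi(X)$ be the image of $\mu_r(\mathrm ds)\,\mathrm dr$ under $(r,s)\mapsto(t_X(r),s)$. Convergence of paths implies uniform convergence of the clocks and weak* convergence of the measures $\mu_r\,\mathrm dr$. Hence $\Pi:\mathcal X\to\mathrm{DM}$ is continuous.

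We call $X$ a *completion* of $\eta$ if $\Pi(X)=\eta$. In that case $t_X=t$ exactly on the interval $[\,|F_\eta(t-)|,|F_\eta(t)|\,]$, where $X$ runs from $F_\eta(t-)$ to $F_\eta(t)$. Conversely, any monotone filling of the jumps, parametrized by mass, gives a completion. Thus all completions of $\eta$ agree outside the jump intervals, and a measure without jumps has exactly one. The completion of $i_0(u)$ is denoted by $X_u$.

**2.1 Lemma.** (a) *If $X_\alpha\to X$, $\mu_\alpha\in\operatorname{Ran}X_\alpha$ and $\mu_\alpha\to\mu$, then $\mu\in\operatorname{Ran}X$.*

(b) *If the lengths of $X$ and $Y$ differ by at most $\varepsilon$, and every point of $\operatorname{Ran}Y$ is within $\varepsilon$ of $\operatorname{Ran}X$, then $d(X,Y)\le3\varepsilon$.*

*Proof.* For (a), pass to the limit in $\mu_\alpha=X_\alpha(|\mu_\alpha|)$. For (b), let $r$ not exceed the length of $Y$, and choose $r'$ in the parameter interval of $X$ with $\|Y(r)-X(r')\|\le\varepsilon$. Comparing masses gives $|r-r'|\le\varepsilon$, so $\|Y(r)-X(r)\|\le2\varepsilon$. Beyond the length of $Y$, the path $X$ moves by at most $\varepsilon$. □

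A *splitting* of $\eta$ is a measure-valued function $G$ on $[0,T]$ with

$$F_\eta(t-)\le G(t)\le F_\eta(t),\qquad G(0)=0,\qquad G(T)=F_\eta(T).$$

Let $X_G$ be the completion that crosses each jump along the segment from $F_\eta(t-)$ to $G(t)$, and then along the segment from $G(t)$ to $F_\eta(t)$. We call such paths *two-legged*. The left and right *legs* at time $t$ are the measures $G(t)-F_\eta(t-)$ and $F_\eta(t)-G(t)$. Either may vanish.

An *envelope* is a triple $(K,i,\psi)$ with the following properties:

1. $K$ is a convex subset of a Hausdorff locally convex space.
2. The map $i:L^p\to K$ has dense range and maps bounded sets to relatively compact subsets of $K$.
3. The map $\psi:K\to\mathrm{DM}$ is continuous, and $\psi\circ i=i_0$.

The envelope is *admissible* if, in addition,

$$\psi([z,z'])\subset[\psi(z),\psi(z')]\qquad\text{for all }z,z'\in K.\tag{5}$$

For finer envelopes in the sense of [9, Section 4], the map $\psi$ is affine, so (5) holds.

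The information contained in a point $z\in K$ is described by the set

$$\Gamma(z)=\{X\in\mathcal X;\ i(u_\alpha)\to z\text{ and }X_{u_\alpha}\to X\text{ for some net }\{u_\alpha\}\}.$$

We say that $z$ *resolves* $X$ if $\Gamma(z)=\{X\}$.

**2.2 Lemma.** *In every envelope, the sets $\{z;\ |\psi(z)|\le\rho\}$ are compact and $\psi$ is onto. The graph of $\Gamma$ is closed, and $\Gamma(z)$ is a nonempty set of completions of $\psi(z)$. In an admissible envelope,*

$$\psi(\operatorname{conv}A)=\operatorname{conv}\psi(A)\qquad\text{for every finite }A\subset K.\tag{6}$$

*Proof.* If $i(u_\alpha)\to z$, then $T+\|u_\alpha\|_{L^p}^p\to|\psi(z)|$. This gives the compactness claim and a convergent subnet of $X_{u_\alpha}$. Its limit completes $\psi(z)$ because $\Pi$ is continuous. If $i_0(u_k)\to\eta$, every cluster point of $i(u_k)$ lies above $\eta$. The graph of $\Gamma$ is the closure of $\{(i(u),X_u)\}$.

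Under (5), $\psi([z,z'])$ is a connected subset of $[\psi(z),\psi(z')]$ containing both ends, so it is the whole segment. Induction on the number of points gives (6). □

**2.3 Remark.** Condition (5) is necessary if the convex problems of [9] are to keep convex solution sets in $K$. Given $h\in C([0,T]\times B)$, consider the system $\mathrm dy/\mathrm dt=(|u|^p,h(t,u)/\kappa(u))$, $y(0)=0$, with the cost

$$\int_0^T|u|^p\,\mathrm dt+(\rho-y_1(T))^++(y_2(T)-\gamma)^+.$$

Its solution set in $K$ is $\{z;\ |\psi(z)|\le T+\rho,\ \langle\psi(z),h\rangle\le\gamma\}$ whenever this set is nonempty. If all these sets are convex, then $\langle\psi(\cdot),h\rangle$ attains its maximum over any segment at an endpoint. The Hahn-Banach theorem then yields (5).

## 3 Jumps resolved by convex envelopes

The following two theorems show that a path is resolved in some admissible envelope if and only if it is two-legged.

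**3.1 Theorem.** *For every point $z$ of every admissible envelope, $\Gamma(z)$ contains a two-legged path.*

*Proof.* We average controls that concentrate on widely separated time scales. Put $\eta=\psi(z)$, $F=F_\eta$ and $L=|\eta|$, and take a net with $i(u_\alpha)\to z$. By Tychonoff's theorem we may assume that $F_{u_\alpha}(t)\to G(t)$ for every $t$. By (4), $G$ is a splitting of $\eta$. We show that $X_G\in\Gamma(z)$.

Fix a convex neighborhood $V$ of $z$ in $K$, a number $\varepsilon\in(0,1)$ and an integer $N\ge1/\varepsilon$. Choose nodes $0=t_0<\dots<t_M=T$ with $\eta((t_{j-1},t_j)\times B)\le\varepsilon$. Let $\delta_1>0$ be less than half of the smallest distance between nodes.

Given $\delta_l$, choose a member $u_l$ of the net such that $i(u_l)\in V$ and $\|F_{u_l}-G\|\le\varepsilon$ at all the points $t_j$ and $t_j\pm\delta_l$ that lie in $[0,T]$. The mass of $F_{u_l}$ increases by at most $3\varepsilon$ on $[t_{j-1}+\delta_l,t_j-\delta_l]$. On this interval, therefore,

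$$\|F_{u_l}(t)-F(t_{j-1})\|\le5\varepsilon,\qquad\|F_{u_l}(t)-F(t_j-)\|\le5\varepsilon.\tag{7}$$

Since $F_{u_l}$ is continuous, we can next choose $\delta_{l+1}\in(0,\delta_l)$ such that

$$\|F_{u_l}(t)-G(t_j)\|\le2\varepsilon\qquad\text{whenever }|t-t_j|\le\delta_{l+1}.\tag{8}$$

After $N$ steps, put $\bar\eta=\frac1N\sum_{l=1}^Ni_0(u_l)$. By (6), $\bar\eta=\psi(\bar z)$ for some $\bar z\in V$. The measure $\bar\eta$ has no jumps. Hence $\Gamma(\bar z)$ consists of its unique completion $\bar X$, whose range is $F_{\bar\eta}([0,T])$.

Take $t\in[0,T]$ and a nearest node $t_j$. Put $\mu=F(t_j)$ if $t\ge t_j$, and $\mu=F(t_j-)$ otherwise. The segment $[G(t_j),\mu]$ lies in $\operatorname{Ran}X_G$. For each $l$ there are three possibilities.

- If $|t-t_j|\ge\delta_l$, then $F_{u_l}(t)$ is within $5\varepsilon$ of $\mu$, by (7).
- If $|t-t_j|\le\delta_{l+1}$, then $F_{u_l}(t)$ is within $2\varepsilon$ of $G(t_j)$, by (8).
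- The remaining case occurs for at most one $l$, and then $\|F_{u_l}(t)-\mu\|\le2L+1$.

Thus $F_{\bar\eta}(t)$ is within $(2L+6)\varepsilon$ of that segment. Also $|\bar\eta|$ differs from $L$ by at most $\varepsilon$. Lemma 2.1(b) gives $d(\bar X,X_G)\le3(2L+6)\varepsilon$. Since $V$ and $\varepsilon$ are arbitrary and the graph of $\Gamma$ is closed, $X_G\in\Gamma(z)$. □

**3.2 Theorem.** *There is an envelope $K^*$, with $\psi$ affine and $i$ norm continuous, in which every two-legged path is resolved by some point.*

*Proof.* We add nonlocal test functionals that detect fine mixtures of directions.

*Step 1: the functionals.* Consider all triples $\ell=(\tau,\pm,\nu)$, where $\nu\ne0$ is a positive measure on $S^{m-1}$ and $\tau\in[0,T]$. We require $\tau>0$ for the sign $-$ and $\tau<T$ for the sign $+$. For each triple, fix:

- pairwise disjoint dyadic subintervals $I_k$ of $[0,T]$, $k\in\mathbb N$, with $|I_k|<|\nu|$, contained in $(\tau-1/k,\tau)$ or $(\tau,\tau+1/k)$ according to the sign;
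- powers of two $N_k$ and directions $\theta_{k,1},\dots,\theta_{k,N_k}\in S^{m-1}$ whose empirical measures converge to $\nu/|\nu|$.

Define $R_k>0$ by $(1+R_k^p)|I_k|=|\nu|$, so that $R_k\to\infty$. Divide $I_k$ into $2^k$ equal *blocks*, and each block into $N_k$ equal *cells*. Let $v_k=R_k\theta_{k,j}$ on the $j$-th cell of every block. The restrictions of $i_0(v_k)$ to $I_k\times B$ have mass $|\nu|$ and converge to $\delta_\tau\otimes\nu$.

For $t\in I_k$, put

$$\varphi_k(u)(t)=\min_{t'}\big(1-|u(t')-v_k(t')|\big)^+,$$

where $t'$ runs through the $N_k$ points of the block of $t$ that differ from $t$ by multiples of the cell length. Put $\varphi_k(u)=0$ outside $I_k$, and define

$$\chi^\ell_j(u)=\sum_{k\ge j}(1+R_k^p)\int_{I_k}\varphi_k(u)\,\mathrm dt.\tag{9}$$

Where $\varphi_k(u)>0$, we have $|u-v_k|<1$. So the $k$-th term is at most $2^p\int_{I_k}(1+|u|^p)\,\mathrm dt$. Each term is norm continuous, and the tails are uniformly small along norm convergent sequences. Hence $\chi_j^\ell$ is norm continuous and bounded on bounded sets.

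Let $i(u)=(i_0(u),(\chi_j^\ell(u))_{\ell,j})$. Let $K^*$ be the closure of $i(L^p)$ in the product topology, and let $\psi$ be the first projection. Only the convexity of $K^*$ remains to be checked.

*Step 2: convexity.* Let $A_q$ be the union of every second dyadic interval of length $2^{-q}T$. Given $u,u'\in L^p$, let $w_q=u$ on $A_q$ and $w_q=u'$ elsewhere. For fixed $\ell,k$ and large $q$, the cell length is a multiple of the period of $A_q$. Then $\varphi_k(w_q)$ equals $\varphi_k(u)$ on $A_q$ and $\varphi_k(u')$ elsewhere.

The indicators of $A_q$ converge weakly* to $1/2$. Dominated convergence in (9) therefore gives $i(w_q)\to\frac12(i(u)+i(u'))$. The closed set $K^*$ is thus midpoint convex, hence convex.

*Step 3: choice of the point.* Let $X_G$ be a two-legged completion of $\eta$, and enumerate its nonzero legs as triples $\ell$. Removing all jumps from $\eta$ leaves a measure $\eta^c\in\mathrm{DM}$. Choose controls $w_j$ with $i_0(w_j)\to\eta^c$.

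For each of the first $j$ legs, replace $w_j$ by $v_k$ on the corresponding interval $I_k$. Take the indices $k\ge j$ so large that these intervals are disjoint and together carry $i_0(w_j)$-mass at most $1/j$. Since the masses of the legs are summable, the resulting controls $\hat u_j$ satisfy

$$i_0(\hat u_j)\to\eta,\qquad F_{\hat u_j}(t)\to G(t)\quad\text{for every }t.\tag{10}$$

Let $z$ be a cluster point of $i(\hat u_j)$. Then $\psi(z)=\eta$. For every leg $\ell=(\tau,\pm,\nu)$ of $X_G$, all coordinates $\chi_j^\ell$ of $z$ are at least $|\nu|$.

*Step 4: $z$ resolves $X_G$.* Let $Y\in\Gamma(z)$, and fix a jump time $\tau$ with legs $\nu^-$ and $\nu^+$. A vanishing leg is omitted in what follows. Choose controls $u_j$ with $X_{u_j}\to Y$ and $\chi_j^\ell(u_j)\ge|\nu|-1/j$ for both legs at $\tau$. For either leg and large $j$, put $\gamma_j=\min(1,|\nu|/\chi_j^\ell(u_j))$ and

$$\zeta_j=\gamma_j\sum_{k\ge j}\varphi_k(u_j)\,i_0(u_j),\qquad\beta_j(t)=\gamma_j\sum_{k\ge j}(1+R_k^p)\int_0^t\varphi_k(u_j)\,\mathrm dt'.$$

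Then $\beta_j$ is continuous and $\beta_j(T)\to|\nu|$. We claim that

$$\sup_t\big\|F_{\zeta_j}(t)-\beta_j(t)\,\nu/|\nu|\big\|\to0.\tag{11}$$

Indeed, at a point of the $l$-th cell of a block where $\varphi_k(u_j)>0$, we may replace $(1+|u_j|^p)\delta_{u_j}$ by $(1+R_k^p)\delta_{\theta_{k,l}}$. The relative error tends to zero uniformly as $k\to\infty$. The function $\varphi_k(u_j)$ has the same integral over all cells of a block, so each complete block then contributes a multiple of the $k$-th empirical measure. Finally, $t$ cuts at most one block, whose weight is at most $2^{-j}|\nu|$. This proves (11).

Write $\zeta_j^\pm$ and $\beta_j^\pm$ for these objects for the two legs. The measures $\zeta_j^\pm$ live on opposite sides of $\tau$, within distance $1/j$ of it. Hence $i_0(u_j)-\zeta_j^--\zeta_j^+$ is positive and converges to $\eta-\delta_\tau\otimes(\nu^-+\nu^+)$, which has no jump at $\tau$. By (4), its primitive at any times $t_j\to\tau$ tends to $F_\eta(\tau-)$.

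For $0<\sigma<1$, choose $t_j^\pm$ with $\beta_j^\pm(t_j^\pm)=\sigma|\nu^\pm|$. These times tend to $\tau$ from the respective sides, and (11) gives

$$F_{u_j}(t_j^-)\to F_\eta(\tau-)+\sigma\nu^-,\qquad F_{u_j}(t_j^+)\to F_\eta(\tau-)+\nu^-+\sigma\nu^+.$$

By Lemma 2.1(a), $\operatorname{Ran}Y$ contains both segments of $X_G$ at $\tau$. This holds for every jump, so $Y=X_G$. □

## 4 Problems with critical growth and their extension

Consider the Bolza problem

$$
\text{(P)}\qquad\begin{cases}\text{Minimize}&J(u)=\int_0^Ta(t,y,u)\,\mathrm dt+f(y(T))\\ \text{subject to}&\mathrm dy/\mathrm dt=c(t,y,u),\quad y(0)=y_0\in\mathbb R^n,\quad u\in L^p,\end{cases}
$$

under the following hypothesis.

**(H)** The function $f$ is continuous. The functions $a_0=\kappa a$ and $c_0=\kappa c$ extend continuously to $[0,T]\times\mathbb R^n\times B$. Moreover, $c_0$ is locally Lipschitz in $y$, uniformly in $(t,s)$, and $|c_0(t,y,s)|\le C(1+|y|)$.

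For a path $X$, let $y_X$ solve $y'=\int_Bc_0(t_X(r),y,s)\,\mu_r(\mathrm ds)$ with $y(0)=y_0$, and put

$$\Phi(X)=\int_0^L\!\!\int_Ba_0(t_X(r),y_X(r),s)\,\mu_r(\mathrm ds)\,\mathrm dr+f(y_X(L)).$$

The substitution $r=|F_u(t)|$ shows that $\Phi(X_u)=J(u)$. Both $\Phi$ and the terminal state are continuous on $\mathcal X$. Indeed, along a convergent sequence of paths the states are bounded and equi-Lipschitz by Gronwall's inequality. Weak* convergence of $\mu_r\,\mathrm dr$ lets us pass to the limit in the integral equation, whose solution is unique, and then in the cost.

Thus $\Phi(\Gamma(z))$ is the set of limits of $J(u_\alpha)$ along nets with $i(u_\alpha)\to z$. The next theorem shows that, at a suitable point above each measure, refinement does not make this set smaller.

**4.1 Theorem.** *Let $(K,i,\psi)$ be admissible. For every $\eta\in\mathrm{DM}$ there is $z\in\psi^{-1}(\eta)$ such that $\Gamma(z)$ is the set of all completions of $\eta$.*

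We first approximate a completion by finitely many rearranged portions of its jumps. Fix $\eta$, put $L=|\eta|$, and take $\varepsilon>0$ and an integer $Q\ge L/\varepsilon$. Choose a finite Borel partition $\{B_l\}$ of $B$ into sets of diameter at most $\varepsilon$ whose boundaries are $F_\eta(T)$-null.

A *piece* is a nondegenerate interval $e=[r_e,r_e']$ contained in a jump interval. Its time is denoted by $\tau_e$. For a completion $X$, put $\nu_e=X(r_e')-X(r_e)$, and let $\nu_{el}$ be the restriction of $\nu_e$ to $B_l$.

**4.2 Lemma.** *Let $X$ complete $\eta$, and let finitely many non-overlapping pieces cover all jump intervals longer than $\varepsilon$. There are weights $\omega_{elq}\ge0$ with $\sum_{q=1}^Q\omega_{elq}=1$ and the following property. Every completion $Y$ of $\eta$ whose range contains the points*

$$P_{eq}=X(r_e)+\sum_{q'\le q}\sum_l\omega_{elq'}\,\nu_{el},\qquad0\le q\le Q,\tag{12}$$

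*satisfies $d(X,Y)\le(L+2)\varepsilon$.*

*Proof.* Divide $e$ into $Q$ equal parts by points $r_{e0},\dots,r_{eQ}$, and let $\Delta_q$ be the increments of $X$. Put $\omega_{elq}=\Delta_q(B_l)/\nu_e(B_l)$, or $1/Q$ if the denominator vanishes. Then $P_{eq}$ and $X(r_{eq})$ give the same mass to each $B_l$. Hence $Y(r_{eq})=P_{eq}$ and $\|P_{eq}-X(r_{eq})\|\le L\varepsilon$.

Every parameter is within $\varepsilon$ of some $r_{eq}$, or of a point where all completions agree. Both paths are 1-Lipschitz, and the estimate follows. □

*Proof of Theorem 4.1.* If $\eta$ has no jumps, any $z\in\psi^{-1}(\eta)$ will do. Otherwise let $\varepsilon$ be smaller than the largest jump, and take as pieces the whole jump intervals longer than $\varepsilon$. The measures $\nu_{el}$ then do not depend on the completion. We keep only the pairs $(e,l)$ with $\nu_{el}\ne0$, and denote their number by $N$.

For each $e$, choose disjoint nondegenerate intervals $I_{ek}\subset[0,T]$, $k\in\mathbb N$, that approach $\tau_e$ monotonically from one side. Let $\lambda_{ek}$ be normalized Lebesgue measure on $I_{ek}$. By (3), the following measures belong to $\mathrm{DM}$:

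$$\eta^0=\eta-\sum_e\delta_{\tau_e}\otimes\nu_e,\qquad\eta_{elk}=\eta^0+N\lambda_{ek}\otimes\nu_{el},\qquad\eta_{el}=\eta^0+N\delta_{\tau_e}\otimes\nu_{el}.$$

Choose $z_{elk}\in\psi^{-1}(\eta_{elk})$. By Lemma 2.2, the sequence of tuples $(z_{elk})_{e,l}$ has a cluster point $(z_{el})_{e,l}$ in $K^N$, and $\psi(z_{el})=\eta_{el}$. The measures $\eta_{el}$ are affinely independent, and their mean is $\eta$. By (6), there is a convex combination

$$z^\varepsilon=\sum\alpha_{el}z_{el}\qquad\text{with}\qquad\psi(z^\varepsilon)=\eta.$$

Now let $X$ be any completion of $\eta$, with the weights of Lemma 4.2. Take a convex neighborhood $V$ of zero and an integer $j$. For infinitely many $k$, we have $z_{elk}\in z_{el}+V$ for all $(e,l)$. Among these indices choose $k(e,1),\dots,k(e,Q)\ge j$ so that the intervals $I_{e,k(e,q)}$ follow one another from left to right.

By (6), there are points $\tilde z_{el}\in K\cap(z_{el}+V)$ with

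$$\psi(\tilde z_{el})=\sum_q\omega_{elq}\,\eta_{e,l,k(e,q)}.$$

Put $\tilde z=\sum\alpha_{el}\tilde z_{el}\in z^\varepsilon+V$. Again by (6), $\psi(\tilde z)=\sum\beta_{el}\psi(\tilde z_{el})$ for some convex weights $\beta_{el}$. Explicitly,

$$\psi(\tilde z)=\eta^0+\sum_{e,l}N\beta_{el}\sum_q\omega_{elq}\,\lambda_{e,k(e,q)}\otimes\nu_{el}.\tag{13}$$

Let $V$ shrink and $j\to\infty$. Then $\tilde z\to z^\varepsilon$, $\psi(\tilde z)\to\eta$ and $\psi(\tilde z_{el})\to\eta_{el}$. Affine independence forces $\beta_{el}\to1/N$. Since $\eta^0$ has no jump at $\tau_e$, the primitive of (13) at the right end of $I_{e,k(e,q)}$ tends to $P_{eq}$.

Choose $\tilde Y\in\Gamma(\tilde z)$, and let $Y$ be a cluster point of these paths. Then $Y\in\Gamma(z^\varepsilon)$. Its range contains $P_{e0}=F_\eta(\tau_e-)$ and, by Lemma 2.1(a), all the other points (12). Lemma 4.2 gives

$$\operatorname{dist}(X,\Gamma(z^\varepsilon))\le(L+2)\varepsilon\qquad\text{for every completion }X\text{ of }\eta.$$

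The fibre $\psi^{-1}(\eta)$ is compact and the graph of $\Gamma$ is closed. So any cluster point $z$ of $z^\varepsilon$ as $\varepsilon\to0$ has the required property. □

Let $\Phi^+(\eta)$ and $\Phi^-(\eta)$ be the maximum and minimum of $\Phi$ over the completions of $\eta$.

**4.3 Corollary.** *Assume* (H), *and let $(K,i,\psi)$ be admissible. Then $J$ extends continuously to $K$ if and only if it extends continuously to $\mathrm{DM}$, and this happens exactly when $\Phi^+=\Phi^-$. Moreover, for every $\rho>T$,*

$$\min_\Psi\ \sup_{|i_0(u)|<\rho}|\Psi(i(u))-J(u)|=\frac12\sup_{|\eta|<\rho}\big(\Phi^+(\eta)-\Phi^-(\eta)\big),\tag{14}$$

*where $\Psi$ ranges over the continuous functions on $\{z\in K;\ |\psi(z)|<\rho\}$. The right-hand side does not depend on $K$.*

*Proof.* At the point $z$ of Theorem 4.1, both $\Phi^+(\eta)$ and $\Phi^-(\eta)$ are limits of $J$. This gives "$\ge$" in (14), and shows that a continuous extension forces $\Phi^+=\Phi^-$.

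By compactness of the paths of bounded length, $\Phi^+$ is upper and $\Phi^-$ is lower semicontinuous. If they coincide, they form a continuous extension to $\mathrm{DM}$, and composition with $\psi$ gives one to $K$.

Let $E$ be the right-hand side of (14). On the metrizable space $\{\eta\in\mathrm{DM};\ |\eta|<\rho\}$ we have $\Phi^+-E\le\Phi^-+E$. By Hahn's insertion theorem, a continuous function can be placed between an upper semicontinuous function and a larger lower semicontinuous one on a metric space. Composing such a function with $\psi$ gives "$\le$" in (14). □

**4.4 Corollary.** *Let $c$ satisfy* (H). *The following statements are equivalent.*

1. *For each $y_0$, the map $u\mapsto y(T)$ extends continuously to some admissible envelope.*
2. *For each $y_0$, it extends continuously to $\mathrm{DM}$.*
3. *For each fixed $\tau\in[0,T]$, the flows of the fields $c_0(\tau,\cdot,\theta)$, $\theta\in S^{m-1}$, commute.*

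The equivalence of 2 and 3 is a version of the classical commutativity criterion [2, 10]. The new assertion is that 1 is no weaker.

*Proof.* By Corollary 4.3, applied to the components of $y(T)$, both 1 and 2 say that completions of the same measure give the same terminal state.

Assume this, and take $\eta=i_0(0)+\delta_\tau\otimes(\alpha\delta_\theta+\beta\delta_{\theta'})$ with $\alpha,\beta>0$. Compare the two completions that use $\theta$ and $\theta'$ consecutively, in opposite orders. The evolution with $u=0$ before and after $\tau$ is a bijection of $\mathbb R^n$, and $y_0$ is arbitrary. This gives 3.

Conversely, assume 3. By changing one jump at a time and using continuity, it suffices to compare completions that differ on a single jump $\nu$. Partition $S^{m-1}$ into finitely many Borel sets $B_l$ of diameter at most $\varepsilon$, with points $\theta_l\in B_l$. Cut the jump into steps of length at most $\varepsilon$, and replace each increment $\Delta$ by the successive increments $\Delta(B_l)\delta_{\theta_l}$. In both modified paths, the direction $\theta_l$ is used in this jump for the total length $\nu(B_l)$. Their terminal states therefore agree by 3. As $\varepsilon\to0$, the modified paths converge to the original ones. □

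**4.5 Remark.** Admissibility cannot be omitted. By Theorem 4.1 with $K=\mathrm{DM}$, the paths $X_u$ are dense in $\mathcal X$. The rescaled paths $\sigma\mapsto X(\sigma L)$, $\sigma\in[0,1]$, form a convex set. So $(\mathcal X,\,u\mapsto X_u,\,\Pi)$ is an envelope to which every problem satisfying (H) extends; this is essentially Warga's relaxation [12]. By Theorem 3.1 it violates (5). By Remark 2.3, some convex problem of [9] then has a nonconvex solution set in it.

## 5 Generalized Young functionals

We turn to the envelopes used in [9]. Let $H$ be a linear space of Carathéodory integrands, each satisfying $|h(t,s)|\le\alpha(t)+\beta|s|^p$ for some $\alpha\in L^1(0,T)$ and $\beta\in\mathbb R$. Assume that $H$ contains $g(t)w(s)/\kappa(s)$ for all $g\in C([0,T])$ and $w\in C(B)$. We do not assume separability.

Put $\langle i_H(u),h\rangle=\int_0^Th(t,u(t))\,\mathrm dt$, and let $Y_H$ be the weak* closure of $i_H(L^p)$. It is a convex envelope, and restriction of functionals gives an affine $\psi$; see [11] and [9, Section 4].

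For $\xi\in Y_H$, let $\mathcal G(\xi)$ be the set of pointwise limits of $F_{u_\alpha}$ along nets with $i_H(u_\alpha)\to\xi$. It is a nonempty set of splittings of $\psi(\xi)$. If $H$ contains the step integrands $\mathbf 1_{[0,\tau]}(t)w(s)/\kappa(s)$ for all $\tau$ and $w$, then $\mathcal G(\xi)$ has a single element, determined by the values of $\xi$ on them. The next theorem shows that further integrands give no more information about the path.

**5.1 Theorem.** *For every such $H$ and every $\xi\in Y_H$, the set $\Gamma(\xi)$ consists exactly of the completions of $\psi(\xi)$ whose range contains $G([0,T])$ for some $G\in\mathcal G(\xi)$.*

*Proof.* One inclusion follows from Lemma 2.1(a) after passing to a subnet. For the other, put $\eta=\psi(\xi)$, and let $X$ be a completion passing through some $G\in\mathcal G(\xi)$. Fix $\varepsilon>0$. Cut each jump interval longer than $\varepsilon$, at time $\tau$, at the parameter $|G(\tau)|$. Apply Lemma 4.2 to the nondegenerate left and right pieces so obtained.

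Let $h$ be a finite vector of elements of $H$, and put $\hat h(t,s)=h(t,s)-h(t,0)$. From the net defining $G$, select a sequence $u_k$ such that

$$\langle i_H(u_k),h\rangle\to\langle\xi,h\rangle,\qquad i_0(u_k)\to\eta,\qquad F_{u_k}(\tau_e)\to G(\tau_e)\ \text{ for all }e.$$

For a left (right) piece $e$, let $W_{ek}$ be a compact interval with right (left) endpoint $\tau_e$. Let the other endpoint tend to $\tau_e$ so slowly that $F_{u_k}$ there tends to $F_\eta(\tau_e-)$ (respectively $F_\eta(\tau_e)$). This is possible by (4) and a diagonal choice.

Remove from $W_{ek}$ a neighborhood of $\tau_e$ on which the integral of $1+|u_k|^p+|\hat h(t,u_k)|$ is at most $1/k$. This leaves a compact interval $I_{ek}$ not containing $\tau_e$, and $i_0(u_k)(I_{ek}\times\cdot)\to\nu_e$.

Put $E_{elk}=\{t\in I_{ek};\ u_k(t)\in B_l\}$. The boundaries of the sets $B_l$ are $\nu_e$-null. Hence, along a subsequence,

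$$i_0(u_k)(E_{elk}\times\cdot)\to\nu_{el},\qquad\int_{E_{elk}}\hat h(t,u_k)\,\mathrm dt\to\gamma_{el}\tag{15}$$

for some vectors $\gamma_{el}$.

Let $\{w_j\}$ be dense in $C(B)$. Lyapunov's theorem states that a nonatomic finite-dimensional vector measure has convex range. It provides sets $E^q_{elk}\subset E_{elk}$ on which the integrals of $\hat h(t,u_k)$ and of $w_j(u_k)(1+|u_k|^p)$, $j\le k$, are $\omega_{elq}$ times their integrals on $E_{elk}$. For these sets, (15) holds with both limits multiplied by $\omega_{elq}$.

For large $k$ the intervals $W_{ek}$ do not overlap. Choose indices $k(e,q)\ge k$ such that the intervals $I_{e,k(e,q)}$, $q=1,\dots,Q$, are disjoint, lie in $W_{ek}$, and follow one another from left to right. This is possible because the intervals $I_{ek}$ avoid $\tau_e$ and shrink to it. Define

$$\tilde u_k=\begin{cases}u_{k(e,q)}&\text{on }\bigcup_lE^q_{e,l,k(e,q)},\\0&\text{on the rest of }\bigcup_eW_{ek},\\u_k&\text{elsewhere.}\end{cases}$$

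We have $\sum_q\omega_{elq}=1$ and $|W_{ek}|\to0$. So the contributions of $W_{ek}$ to $\int\hat h$ and to $i_0$ have the same limits for $\tilde u_k$ as for $u_k$. Hence $\langle i_H(\tilde u_k),h\rangle\to\langle\xi,h\rangle$ and $i_0(\tilde u_k)\to\eta$.

Moreover, $F_{\tilde u_k}$ tends to $P_{e0}$ at the left end of $W_{ek}$, and to $P_{eq}$ at the right end of $I_{e,k(e,q)}$. By Lemmas 2.1(a) and 4.2,

$$\limsup_kd(X_{\tilde u_k},X)\le(L+2)\varepsilon.$$

Since $h$ and $\varepsilon$ are arbitrary, $X\in\Gamma(\xi)$. □

**5.2 Corollary.** *A path is resolved in some $Y_H$ if and only if it is two-legged and each leg is a multiple of a Dirac measure.*

*Proof.* If $\Gamma(\xi)=\{X\}$ and $G\in\mathcal G(\xi)$, then by Theorem 5.1 the only completion through $G$ is $X=X_G$. A leg that is not a multiple of a Dirac measure splits into two nonzero, mutually singular parts. Using these parts consecutively would give a second completion through $G$.

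Conversely, if all legs are multiples of Dirac measures, $X_G$ is the only completion through $G$. Let $H$ contain the step integrands, and let $\xi$ be a cluster point of $i_H(\hat u_j)$ with $\hat u_j$ from (10). Then $\mathcal G(\xi)=\{G\}$, so $\xi$ resolves $X_G$. □

## 6 Illustrative examples

All three examples satisfy (H). We call $z\in K$ a *relaxed solution* if it is the limit of a minimizing net. The paths $X_u$ are dense in $\mathcal X$, so $\inf J=\inf\Phi$. Thus $z$ is a relaxed solution exactly when $\Gamma(z)$ contains a minimizer of $\Phi$.

In Example 1.1, put $M=y_X(L)$. Since $|\int s\kappa(s)\,\mu_r(\mathrm ds)|\le y_X'(r)$, we have

$$\Phi(X)\ge\int_0^L(t_X-1)^2\,\mathrm dy_X+g(M),\qquad g(M)=M-\frac12\int_0^M|\sin\pi x|\,\mathrm dx+\Big(M-\frac72\Big)^2.$$

The derivative $g'(M)=2M-6-\frac12|\sin\pi M|$ is strictly increasing and vanishes at $M=3$. Thus $\Phi\ge g(3)=13/4-3/\pi$. Equality holds for exactly one path. Its control vanishes apart from a jump at $t=1$, which uses the directions $-\infty,+\infty,-\infty$, each for length one. Every relaxed solution $z$ therefore lies above

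$$\eta^*=\mathrm dt\otimes\delta_0+\delta_1\otimes(2\delta_{-\infty}+\delta_{+\infty}).$$

Consider a two-legged completion of $\eta^*$ whose first leg has length $x\in[0,3]$. Let $\sigma^-,\sigma^+\in[-1,1]$ be the mean signs of the legs, and put $S(x)=(1-\cos\pi x)/(2\pi)$. Since $0\le S(x)\le S(3)=1/\pi$, the cost of this completion is

$$\frac{13}4+\sigma^-S(x)+\sigma^+\big(S(3)-S(x)\big)\ \ge\ \frac{13}4-\frac1\pi.$$

By Theorem 3.1, in any admissible envelope one of these costs is a limit of $J$ at $z$. This is the gap $2/\pi$.

In Example 1.2, let $M$ be the terminal value of $y_1$. Then

$$\Phi(X)=\int_0^L\big((t_X-1)^2+y_2^2\big)\,\mathrm dy_1+M+(M-1)^2\ \ge\ \frac34.$$

The unique minimizer has a single jump, at $t=1$, along the straight leg $\frac14(\delta_{-\infty}+\delta_{+\infty})$. By Theorem 3.2 it is resolved by a point of $K^*$, and all nets of controls converging to that point are minimizing.

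Now let $\xi\in Y_H$ be a relaxed solution. By Theorem 5.1, some $G\in\mathcal G(\xi)$ divides this leg into parts of lengths $x$ and $\frac12-x$, and we may rearrange each part freely. In each part, use all the positive mass first and then the negative mass. This raises the cost by

$$\frac{x^3+(\frac12-x)^3}{12}\ \ge\ \frac1{384}.$$

Finally, consider Example 1.3. Fix $\tau\in[0,2]$, $x\in\mathbb R$ and $\sigma>0$, and let $W$ be a primitive of $w(\tau,\cdot)$. Take a jump at $\tau$ that moves the state from $0$ to $x$, then to $x+\sigma$, and back to $x$. Compare it with the jump that visits $x-\sigma$ instead. Both complete the same measure. By Corollary 4.3, a continuous extension to an admissible envelope forces

$$W(x+\sigma)-W(x)=W(x)-W(x-\sigma).$$

So $W$ is affine, and $w(\tau,\cdot)$ is constant. Conversely, if $w$ depends only on $t$, the functional is the restriction of a continuous linear functional on $\mathrm{DM}$.

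## References

[1] A. Bressan, F. Rampazzo: On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B (7)* **2** (1988), 641–656.

[2] A. Bressan, F. Rampazzo: Impulsive control systems with commutative vector fields. *J. Optim. Theory Appl.* **71** (1991), 67–83.

[3] L. Campi, W. Schachermayer: A super-replication theorem in Kabanov's model of transaction costs. *Finance Stoch.* **10** (2006), 579–596.

[4] M. Claeys, D. Henrion, M. Kružík: Semi-definite relaxations for optimal control problems with oscillation and concentration effects. *ESAIM Control Optim. Calc. Var.* **23** (2017), 95–117.

[5] R.J. DiPerna, A.J. Majda: Oscillations and concentrations in weak solutions of the incompressible fluid equations. *Comm. Math. Phys.* **108** (1987), 667–689.

[6] A. Grothendieck: Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.* **74** (1952), 168–186.

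[7] D. Henrion, M. Kružík, T. Weisser: Optimal control problems with oscillations, concentrations and discontinuities. *Automatica* **103** (2019), 159–165; arXiv:1807.04199.

[8] A. Kałamajska, S. Krömer, M. Kružík: Weak lower semicontinuity by means of anisotropic parametrized measures. In: *Trends in Applications of Mathematics to Mechanics.* Springer INdAM Series **27**, Springer, Cham, 2018.

[9] M. Kružík, T. Roubíček: Optimization problems with concentration and oscillation effects: relaxation theory and numerical approximation. Preprint 57/1998, Max-Planck-Institut für Mathematik in den Naturwissenschaften, Leipzig.

[10] B.M. Miller: The generalized solutions of nonlinear optimization problems with impulse control. *SIAM J. Control Optim.* **34** (1996), 1420–1440.

[11] T. Roubíček: *Relaxation in Optimization Theory and Variational Calculus.* W. de Gruyter, Berlin, 1997.

[12] J. Warga: Variational problems with unbounded controls. *SIAM J. Control* **3** (1965), 424–438.
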